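# STRICT COST SHARING SCHEMES FOR STEINER NETWORKS WITH PARALLEL EDGES AND ARBITRARY REQUIREMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strict cost shares turn an approximation algorithm for a network design problem into algorithms for its rent-or-buy and stochastic versions. Constant strictness is known for Steiner forest. We study the generalized Steiner network problem in the form of Agrawal, Klein, and Ravi: every terminal pair asks for its own number of edge-disjoint paths, and an edge may be bought any number of times. Handling one requirement class at a time loses a factor $\Theta(\log r_{\max})$, where $r_{\max}$ is the largest requirement. We remove this loss. We give a randomized algorithm that is, in expectation, $O(1)$-approximate and $O(1)$-strict for arbitrary graphs, requirements, and groups of pairs. Its expected running time is polynomial in the input size and $r_{\max}$. For Steiner networks with parallel edges, this yields constant-factor approximations for the rent-or-buy problem and for the two-stage stochastic problem with uniform inflation in the black-box model. It also yields a constant-competitive online algorithm for independent random groups, given one sample of each. The proof reduces connectivity, up to a constant factor, to the problem of hitting metric balls with paths.

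**Key words.** approximation algorithms, survivable network design, rent-or-buy problems, stochastic optimization, strict cost shares

**AMS subject classifications.** 68Q25, 68W25, 68W40

## 1. Introduction.

An instance of the *generalized Steiner network* (GSN) *problem* consists of a connected undirected graph $G=(V,E)$, edge costs $c_e\ge 0$, and a set of *demands* $(s,t,r)$, where $s,t\in V$ and $r$ is a positive integer. A *network* is a multiset of edges, and every copy of an edge $e$ costs $c_e$. A network *satisfies* $(s,t,r)$ if it contains $r$ edge-disjoint $s,t$-paths. The task is to satisfy all demands at minimum cost. Throughout the paper, the number of copies of an edge is unrestricted. We write $r_{\max}$ for the largest requirement.

The case $r_{\max}=1$ is the Steiner forest problem. Agrawal, Klein, and Ravi [1] gave a 2-approximation for that case, and obtained an $O(\log r_{\max})$-approximation for GSN by solving one Steiner forest instance for each power of two. Jain [16] later achieved ratio 2 by iterated rounding.

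For rent-or-buy and stochastic problems, a good approximation ratio is not enough. The frameworks of [12, 13] build a network for a random sample, and need this network to be useful to demands outside the sample. Strictness expresses this requirement.

A *group* is an arbitrary finite set of demands. Let $R$ be a finite family of groups, with repetitions allowed, and let $\mathsf{opt}_R$ be the minimum cost of satisfying all their demands. For a network $H$ and a group $g$, let $\mathsf{aug}(H,g)$ be the minimum cost of edges whose addition to $H$ satisfies $g$. A randomized algorithm ALG receives $R$ and returns a network that satisfies all groups of $R$. It is *$\alpha$-approximate* if its expected cost is at most $\alpha\cdot\mathsf{opt}_R$. It is *$\beta$-group-strict* if for every $R$ there are cost shares $\xi_g\ge0$ with

(a) $\sum_{g\in R}\xi_g\le \mathsf{opt}_R$, and

(b) $\mathbf E[\mathsf{aug}(\mathrm{ALG}(R-g),g)]\le\beta\cdot\xi_g$ for all $g\in R$.

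Equivalently,

$$\sum_{g\in R}\mathbf E[\mathsf{aug}(\mathrm{ALG}(R-g),g)]\le\beta\cdot\mathsf{opt}_R. \tag{1}$$

Fleischer, Könemann, Leonardi, and Schäfer [5] proved that the Steiner forest algorithm of [1] is 3-strict for single pairs, and 4-strict for groups that ask to connect one set of terminals. They noted that the case of arbitrary sets of pairs was open. Gupta and Kumar [11] settled it with a different algorithm.

Applying their result to each power of two gives $\alpha,\beta=O(\log r_{\max})$ for GSN. To do better, demands with very different requirements must use the same edges. The difficulty is that such an edge may serve $\log r_{\max}$ different groups, whereas (1) allows only a constant number of them to pay for it on average.

**Rent-or-buy and stochastic Steiner networks.** We consider three problems.

In the *rent-or-buy* problem, each group $g\in R$ has a weight $w_g>0$, and a parameter $M\ge1$ is given. We buy a network $H$ that all groups may use, and each group rents whatever else it needs. The objective is $M\cdot c(H)+\sum_g w_g\,\mathsf{aug}(H,g)$. If every group is one demand with requirement 1, this is multicommodity rent-or-buy.

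In the *two-stage stochastic* problem, we buy a network $H$, after which a random group $g$ is revealed and all costs grow by a factor $\sigma\ge1$. The objective is $c(H)+\sigma\,\mathbf E[\mathsf{aug}(H,g)]$. In the *black-box model*, the distribution of $g$ is arbitrary and accessible only through samples.

In the *single-sample online* problem, independent random groups $g_1,\dots,g_n$ arrive in any order and must be satisfied on arrival. Their distributions are unknown and may differ, but one independent sample of each is given in advance. The benchmark is the expected offline optimum.

**Our contributions.** We show that GSN admits constant strictness.

THEOREM 1. *There are absolute constants $\alpha,\beta$ and a randomized algorithm for GSN, with unrestricted edge copies, that is $\alpha$-approximate and $\beta$-group-strict. Its expected running time is polynomial in the input size and $r_{\max}$.*

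The theorem needs no root and places no condition on the graph, on the groups, or on the spread of the requirements.

COROLLARY 1. *For GSN with unrestricted edge copies, there are randomized algorithms with expected ratio*

(i) *$\alpha+2\beta$ for the rent-or-buy problem;*

(ii) *$\alpha+2\beta$ for the two-stage stochastic problem in the black-box model, using $\lfloor\sigma\rfloor$ samples;*

(iii) *$2\alpha+4\beta$ for the single-sample online problem.*

*Their expected running times are polynomial in $r_{\max}$ and the size of the input, including the samples.*

TABLE 1. *Ratios for GSN with parallel edges. The middle column gives the best previous bounds known to us that do not depend on the size of the instance. They follow by applying [11] to each power of two.*

| Problem | Previous best | This paper |
|---|---|---|
| Group-strictness, $\alpha+\beta$ | $O(\log r_{\max})$ | $O(1)$ |
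| Rent-or-buy | $O(\log r_{\max})$ | $O(1)$ |
| Two-stage stochastic, black box | $O(\log r_{\max})$ | $O(1)$ |
| Single-sample online | $O(\log r_{\max})$ | $O(1)$ |

The proof rests on a description of Steiner networks that does not mention cuts. A demand $(s,t,r)$ is replaced by the following condition: for every scale $\rho$ below the distance from $s$ to $t$, there are $r$ paths of size at least $\rho$ that pass within distance $O(\rho)$ of each terminal. The paths need not meet. We show that a feasible network gives such paths, and that such paths can be wired into a feasible network, both at a constant loss. In the resulting covering problem, we average solutions for random subfamilies of $R$. A comparison of two independent draws shows that what the average fails to supply is cheap in total.

The constants are large, and we do not optimize them. Our proof uses parallel edges in an essential way. It does not cover the variant in which each edge may be bought only once.

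**Related work.** Strict cost shares were introduced for rent-or-buy problems by Gupta, Kumar, Pál, and Roughgarden [12], and were applied to stochastic optimization by Gupta, Pál, Ravi, and Sinha [13]. The first constant approximation for black-box stochastic Steiner forest is due to Gupta and Kumar [10]. Garg et al. [6] used strictness for online problems with random input. Gupta, Kehne, and Levin [8] studied the single-sample model for covering problems.

The closest work on higher connectivity is by Gupta, Krishnaswamy, and Ravi [9]. They allow each edge only once, and their players are single pairs. In general graphs they obtain strictness $\tilde O(r_{\max}\log^3|V|)$. In complete metric graphs with a common requirement they obtain constant strictness. For adversarial online arrivals, Umboh [19] gives a ratio logarithmic in the number of terminals for GSN with parallel edges, and this loss is necessary already for Steiner tree [15]. See [14] for recent online algorithms that relax the connectivity.

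Several of our tools have familiar antecedents. Lemma 1 is a counting argument in the spirit of sparse connectivity certificates [18]. Lemma 2 assigns each edge of a forest to a responsible group, like the witnesses of [5]. Lemma 3 combines moat growing with budgets [2, 7] and the use of the ellipsoid method in [4]. Lemma 4 is a stopping-time decomposition of the kind used for rectifiable curves [17]. Lemma 5 alternates sampling and repair, as does quasi-uniform sampling [20]. Averaging over subsamples is known in statistics as bagging [3]. All the lemmas are proved here.

**Outline of paper.** Section 2 defines the covering problem and shows how its solutions give strict networks. Section 3 presents the algorithm and proves Theorem 1. Section 4 proves Corollary 1. Section 5 shows that treating requirement classes separately cannot give these results.

## 2. Strict networks from covers of balls.

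We work in the shortest-path metric $d$ of $G$. Buying an edge $uv$ means buying a fresh copy of a shortest $u,v$-path. Vertices at distance zero are identified, since they can be joined at no cost at any time. We scale $d$ so that distinct vertices are more than 23 apart. A *power of two* is one of $1,2,4,\dots$.

Two vertices are *$r$-connected* in a network if no cut with fewer than $r$ edges separates them. This is an equivalence relation. We use Jain's theorem [16] in the following form: given $H$ and $g$, one can find in time polynomial in the input size and $r_{\max}$ an augmentation of cost at most $2\,\mathsf{aug}(H,g)$.

### 2.1. Requests and strands.

A *request* is a triple $a=(v_a,\rho_a,r_a)$, where $v_a\in V$, and the *radius* $\rho_a$ and the *level* $r_a$ are powers of two. A demand $(s,t,r_0)$ generates the requests $(s,\rho,r)$ and $(t,\rho,r)$ for all powers of two $\rho<d(s,t)$, where $r$ is $r_0$ rounded up to a power of two. The requests of a group are those generated by its demands. We consider only radii below the diameter of $V$.

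A *strand* $P$ is a path in the metric, possibly a single vertex, together with a number $|P|$, its *size*, that is at least its length. The *position* of a vertex of $P$ is its distance from the first vertex, measured along $P$. The strand *$\kappa$-serves* a request $a$ if

$$|P|\ge\rho_a\quad\text{and}\quad P\text{ has a vertex within distance }\kappa\rho_a\text{ of }v_a.$$

A *fractional family* $z$ assigns weights $z_P\ge0$ to finitely many strands. Its size is $|z|=\sum_P z_P|P|$. It *$\kappa$-covers* $a$ if the strands that $\kappa$-serve $a$ have total weight at least $r_a$. An *integral family* has integer weights and is viewed as a multiset, whose copies count as different strands.

### 2.2. Wiring a family.

For an integral family $\mathcal A$, a vertex $v$, and a power of two $\theta$, let $N_\theta(v)$ be the set of strands of $\mathcal A$ that have size at least $\theta$ and a vertex within distance $46\theta$ of $v$. To *join* $v$ to such a strand means to buy an edge from $v$ to its nearest vertex. Nothing is bought if $v$ lies on the strand.

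LEMMA 1. *Given an integral family $\mathcal A$, one can construct in polynomial time a network $H(\mathcal A)$ of cost $O(|\mathcal A|)$ and sets $U_{\theta,r}\subseteq V$, for powers of two $\theta$ and $r$, with the following properties.*

(i) $\sum_{\theta,r}\theta r\,|U_{\theta,r}|\le4|\mathcal A|$.

(ii) *Whenever $|N_\theta(v)|\ge3r$, one can find a vertex $h(v,\theta,r)\in U_{\theta,r}$ such that, for every cut with fewer than $r$ edges of $H(\mathcal A)$, fewer than $2r$ strands of $N_\theta(v)$ have a vertex on the side opposite to $h(v,\theta,r)$.*

*Proof.* Buy a separate copy of every strand. Then treat each $\theta$ independently. Let $n_\theta$ be the number of strands of size at least $\theta$, so that $\sum_\theta\theta n_\theta\le2|\mathcal A|$.

We create *hubs*. A hub $h$ has a location $v_h\in V$, a level $r_h$, and a set $A_h\subseteq N_\theta(v_h)$ of $3r_h$ strands, to each of which we join $v_h$. There is one phase for each power of two $r\le n_\theta$, in decreasing order. In phase $r$, repeat the following as long as possible. Find a vertex $v$ and pairwise disjoint sets consisting of $3r$ strands of $N_\theta(v)$ and, for each existing hub $h$, of $r_h$ strands of $A_h$. Create a hub of level $r$ at $v$ with the first of these sets. For each $v$, this search is a bipartite matching problem.

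For a set $K$ of hubs, write $A(K)=\bigcup_{h\in K}A_h$ and $r(K)=\sum_{h\in K}r_h$. During phase $r$, every nonempty $K$ satisfies

$$|A(K)|\ge r(K)+2r. \tag{2}$$

This follows from the disjoint sets found when the last hub of $K$ was created. In particular, all levels sum to at most $n_\theta$. The joins therefore cost at most $138\theta n_\theta$, which proves the cost bound. Let $U_{\theta,r}$ be the set of locations of hubs of level at least $r$. Then $\sum_r r|U_{\theta,r}|\le2n_\theta$, and (i) follows.

Suppose that $|N_\theta(v)|\ge3r$. At the end of phase $r$, no hub can be created at $v$. By Hall's theorem and (2), the matching computation finds a set $K$ of hubs, all of level at least $r$, with

$$|A(K)\cup N_\theta(v)|<r(K)+3r. \tag{3}$$

The set $K$ is nonempty. Let $h(v,\theta,r)$ be the location of any of its hubs.

Consider a cut with fewer than $r$ edges. Call a strand *broken* if one of its edges, or one of the edges joining a hub to it, crosses the cut. Fewer than $r$ strands are broken. An unbroken strand of $A_h$ lies entirely on the side of $v_h$.

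If the cut split $K$ into nonempty parts $K_1$ and $K_2$, then all strands of $A(K_1)\cap A(K_2)$ would be broken. By (2), we would have $|A(K)|\ge r(K)+4r-r$, contrary to (3). So all hubs of $K$ are on one side. A strand with a vertex on the other side is broken or lies outside $A(K)$. Finally, (2) and (3) give $|N_\theta(v)\setminus A(K)|<r$. ∎

Property (ii) has two consequences in any network that contains $H(\mathcal A)$.

(H1) *If $N_\theta(v)$ and $N_{\theta'}(v')$ share $4r$ strands, then $h(v,\theta,r)$ and $h(v',\theta',r)$ are $r$-connected.* Indeed, for a cut between these two vertices, every strand has a vertex opposite to one of them. If the cut had fewer than $r$ edges, fewer than $4r$ strands would be shared.

(H2) *If $v$ is joined to $3r$ strands of $N_\theta(v)$, then $v$ and $h(v,\theta,r)$ are $r$-connected.* Indeed, a cut with fewer than $r$ edges leaves a vertex of more than $2r$ of these strands on the side of $v$.

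### 2.3. Linking common and private families.

Our algorithm produces a *common* integral family $\mathcal A_0$, and a *private* integral family $\mathcal A_g$ for each group $g$ in some collection $Q$. They satisfy the following property.

PROPERTY 1. *Every request of every $g\in Q$ is $23$-covered by $\mathcal A_0$ or is $23$-covered by $\mathcal A_g$.*

The network $H_Q$ is built from these families as follows. Replace every strand by four copies, and buy $H(\mathcal A)$ for each of the families.

Next, for each pair $\theta,r$, form a bipartite *link graph*. One side is the set $U_{\theta,r}$ of $\mathcal A_0$. The other is the disjoint union of the sets $U_{\theta,r}$ of the private families. If $|N_\theta(v)|\ge3r$ holds both in $\mathcal A_0$ and in $\mathcal A_g$, we put a *link* between the vertices $h(v,\theta,r)$ of these two families. To *buy* the link, join $v$ to $3r$ strands of $N_\theta(v)$ in each of the two families. This costs at most $276\theta r$, and by (H2) it makes the ends of the link $r$-connected.

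We complete $H_Q$ by buying a maximal forest of every link graph. The network $H_{Q-g}$ is built in the same way with $\mathcal A_g$ omitted.

LEMMA 2. *Assume Property 1, and let $L=|\mathcal A_0|+\sum_{g\in Q}|\mathcal A_g|$. Then*

$$c(H_Q)=O(L)\qquad\text{and}\qquad\sum_{g\in Q}\mathsf{aug}(H_{Q-g},g)=O(L).$$

*Proof.* A forest has no more edges than nodes. So Lemma 1(i) bounds the cost of all bought links by $O(L)$, and the first claim follows.

Every link has exactly one end in a private family. Call the group of that family the *witness* of the link. Augment $H_{Q-g}$ by $H(\mathcal A_g)$ and by those links bought in $H_Q$ whose witness is $g$. Summed over $g$, these augmentations cost at most $c(H_Q)$.

After this augmentation, the ends of every link of level $r$ in a link graph for $Q$ are $r$-connected. It suffices to check this for the links in the forests of $H_Q$. Those witnessed by $g$ have been bought. Every other one belongs to the corresponding link graph for $Q-g$, and so is spanned by the forest bought in $H_{Q-g}$.

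Now consider a demand of $g$ with terminals $s,t$ and rounded requirement $r$. For each of its requests $a=(v,\rho,r)$, choose a family that covers it as in Property 1. Let $h(a)$ be the vertex $h(v,\rho,r)$ of this family.

Let $a'=(v',\rho',r)$ be another request of the demand, where either $v'=v$ and $\rho'=2\rho$, or $\rho'=\rho$ and $d(v,v')\le2\rho$. We claim that $h(a)$ and $h(a')$ are $r$-connected. The family chosen for $a'$ has $4r$ strands that $23$-serve $a'$. They lie in both $N_{\rho'}(v')$ and $N_\rho(v)$. By (H1), $h(a')$ is $r$-connected to the vertex $h(v,\rho,r)$ of that family. This vertex is $h(a)$ if the two chosen families are the same, and is linked to $h(a)$ otherwise. The claim follows.

A strand that $23$-serves $(s,1,r)$ contains $s$. By (H2), $s$ is $r$-connected to $h((s,1,r))$, and the same holds for $t$. The claim carries this connectivity through all radii at $s$ and at $t$. The largest radius $\rho$ satisfies $d(s,t)\le2\rho$, so one more application of the claim shows that $s$ and $t$ are $r$-connected. ∎

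It remains to find families with Property 1 and total size $O(\mathsf{opt}_R)$, such that deleting a group of $Q$ changes none of the other families.

## 3. A strict algorithm for Steiner networks.

### 3.1. Fractional covers by straight strands.

We first show that the covering problem is a relaxation of GSN, up to a constant factor.

LEMMA 3. *For any family $T$ of groups, one can find in polynomial time a fractional family of size at most $8\,\mathsf{opt}_T$ that $1$-covers all requests of $T$.*

*Proof.* Assume that there is a request. Round all requirements up to powers of two. Let $x$ be a cheapest nonnegative edge vector in which every cut has capacity at least the rounded requirement of each demand that it separates. Its cost $\Lambda>0$ can be computed by linear programming, and $\Lambda\le2\,\mathsf{opt}_T$.

The dual of the covering problem has a price $p_a\ge0$ for each request. It maximizes $\sum_a r_ap_a$ subject to

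$$\sum_{a:\ P\text{ 1-serves }a}p_a\le|P|\qquad\text{for all strands }P. \tag{4}$$

Given prices with $\sum_a r_ap_a\ge4\Lambda$, we show how to find a violated constraint.

Maintain a forest, initially without edges, and values $y_S$ for $S\subseteq V$, initially zero. Process the requests in order of nondecreasing radius. In the turn of $a$, raise $y_S$ for the current component $S$ containing $v_a$, until the total increase in this turn is $p_a/3$. Whenever an edge $uv$ between two components satisfies $\sum_{S:\,uv\in\delta(S)}y_S=d(u,v)$, add it to the forest. Stop the whole process if, during the turn of $a$, the component of $v_a$ has a vertex at distance more than $\rho_a$ from $v_a$.

Every set raised in the turn of $a$ contains $v_a$ and lies within distance $\rho_a$ of $v_a$. It therefore separates the demand that generated $a$. If the process never stopped early, we would have

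$$\tfrac13\sum_a r_ap_a\le\sum_S y_S\,x(\delta(S))\le\Lambda,$$

which is false. So it stops in the turn of some $a$, and the forest has a path $P$ of length more than $\rho_a$. Regard $P$ as a strand whose size is its length.

Each raised set is connected in the forest, so $P$ crosses it at most twice. If $P$ crosses a set raised in the turn of $b$, then $P$ $1$-serves $b$, because $\rho_b\le\rho_a<|P|$. Hence

$$|P|=\sum_S y_S\,|P\cap\delta(S)|\le\tfrac23\sum_{b:\ P\text{ 1-serves }b}p_b,$$

and $P$ violates (4).

With this separation procedure, the ellipsoid method finds polynomially many constraints (4) that are incompatible with $\sum_a r_ap_a\ge4\Lambda$. By duality, the covering program restricted to those strands has value at most $4\Lambda$. We return an optimal solution of it. Its weights are at most $2r_{\max}$. ∎

A strand is *straight* if the length of each of its subpaths is at most twice the distance between the ends of that subpath. A straight strand cannot spend much of its length in a small ball.

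LEMMA 4. *Given a strand $P$, one can find in polynomial time straight strands of total size at most $102|P|$ such that every request $1$-served by $P$ is $2$-served by one of them.*

*Proof.* Assume that $P$ has an edge. An *arc* is a subpath of $P$ with at least one edge. Its *chord* is the edge between its ends. Let $\Delta_J$ be the diameter of the vertex set of an arc $J$.

We organize arcs into a tree whose root is $P$ and whose leaves are the edges of $P$. Let $J$ have at least two edges.

1. If $J$ has an edge of length at least $\Delta_J/5$, its children are this edge and the arcs before and after it, where these exist.
2. Otherwise, split $J$ into two children at a vertex whose distance from both ends of $J$ is at least $\Delta_J/5$.

The vertex in case 2 exists. If it did not, label each vertex by an end of $J$ at distance less than $\Delta_J/5$, with each end labeling itself. Some edge would have two different labels. The ends would then be less than $3\Delta_J/5$ apart, and the diameter would be less than $\Delta_J$.

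A *call* on an arc $I$ with *padding* $\ell$ maintains a straight path of chords, initially the chord of $I$. While this path has the chord of a nonleaf arc $J$ that has not been tried, try to replace it by the chords of the children of $J$. Keep the replacement if the path remains straight. Otherwise undo it and *reject* $J$. At the end, output the path, with size equal to its length plus $\ell$. Then make a call on every child of every rejected arc $J$, with padding $\Delta_J$. The first call is on $P$ with padding $|P|$.

The chord of each arc of the tree appears in exactly one call, and the ends of the arc lie on the output of that call. The size of this output is at least the diameter of the arc's parent, or at least $|P|$ if the arc is the root.

Suppose that $P$ $1$-serves $a$ through a vertex $u$. Descend the tree along arcs containing $u$, and stop at the first one that is a leaf or has diameter less than $\rho_a$. One of its ends is within distance $\rho_a$ of $u$, and the corresponding output has size at least $\rho_a$. So this output $2$-serves $a$.

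Let $D$ be the sum of $\Delta_J$ over all rejected arcs. The outputs consist of edges of $P$, each used once, and chords of rejected arcs. Their lengths sum to at most $|P|+D$, and their paddings to at most $|P|+3D$. It suffices to show $D\le25|P|$. Arcs split as in case 1 contribute at most $5|P|$, since the chosen edge becomes a leaf.

For case 2, consider a call on $I$. Let $P_I^+$ be its output with every rejected chord replaced by the chords of the children. Let $e_I$ be the length of $P_I^+$ minus the length of the chord of $I$. These differences telescope over all calls, so $\sum_I e_I\le|P|$.

If $J$ is split as in case 2 and rejected in this call, the tentative path had a subpath of length more than twice the distance between its ends. This subpath contained a child chord of $J$, which has length at least $\Delta_J/5$. The subpath $Q_J$ of $P_I^+$ with the same ends has both of these properties too.

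A minimal subfamily of the paths $Q_J$ with the same union splits into two classes of edge-disjoint paths. Shortcutting the paths of one class saves at least half of their total length, and saves at most $e_I$. So the union of the $Q_J$ has length at most $4e_I$. The child chords of different arcs $J$ are different edges of this union. Case 2 therefore contributes at most $20\sum_Ie_I\le20|P|$. ∎

For each family $T$ of groups, let $z(T)$ be the result of applying Lemma 4 to every strand from Lemma 3, keeping the weights. We fix all choices, so that $z(T)$ depends only on $T$. It consists of straight strands, it $2$-covers all requests of $T$, and

$$|z(T)|\le816\,\mathsf{opt}_T. \tag{5}$$

### 3.2. Rounding.

The next lemma applies to any set of requests, whether or not they come from demands.

LEMMA 5. *Suppose that $z$ $\kappa$-covers a finite set of requests. There is a random integral family of expected size at most $17|z|$ that always $(3\kappa+2)$-covers all of them. It can be found in expected time polynomial in the input size and the total weight of $z$.*

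*Proof.* We describe one round. For a request $a$, let $m_a$ be the largest number such that the strands of size at least $m_a$ that $\kappa$-serve $a$ have weight at least $r_a/2$. Call $P$ *short for* $a$ if it $\kappa$-serves $a$ and $|P|\le m_a$. The strands short for $a$ also have weight at least $r_a/2$.

Independently for each $P$, select $\lfloor16z_P\rfloor$ or $\lceil16z_P\rceil$ copies, with expectation $16z_P$. A request $a$ *fails* if fewer than $r_a$ selected strands of size at least $m_a$ $\kappa$-serve it. The number $X$ of such strands is a sum of independent Bernoulli variables with total mean at least $8r_a$. Thus

$$\Pr[a\text{ fails}]\le e^{r_a}\,\mathbf E[e^{-X}]\le e^{r_a-8(1-1/e)r_a}\le e^{-4r_a}.$$

A request is *finished* if the selected strands $(3\kappa+2)$-cover it.

Before sampling, fix the following data. If $P$ is short for $a$, choose a *window* of $a$ on $P$. This is an interval of length $\rho_a$ in $[0,|P|]$ that contains the position of a vertex within distance $\kappa\rho_a$ of $v_a$. For a point $t$ and a level $r$, let $b(P,t,r)$ be a request of smallest radius among those of level $r$ whose window on $P$ contains $t$, if there is one.

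Suppose that the window of $a$ on $P$ contains $t$, and that $b=b(P,t,r_a)$ does not fail. Since $\rho_b\le\rho_a$, we have $d(v_a,v_b)\le(2\kappa+2)\rho_a$. There are $r_a$ selected strands that $\kappa$-serve $b$ and have size at least $m_b\ge|P|\ge\rho_a$. All of them $(3\kappa+2)$-serve $a$, so $a$ is finished.

It follows that a given point $t$ lies in the window on $P$ of an unfinished request with probability at most $\sum_{r\ge1}e^{-4r}<1/50$. Take the union of these windows. For each maximal interval $J$ of the union, form a strand from the vertices of $P$ with positions in $J$, with size $|J|$ and weight $2z_P$. The new fractional family $\kappa$-covers every unfinished request, and its expected size is at most $|z|/25$.

Repeat with this family and the unfinished requests. The selected strands have expected total size at most $16|z|/(1-1/25)\le17|z|$. In each round the weights double, the total number of vertices on the strands does not grow, and each request survives with probability at most $e^{-4}$. This gives the running time. ∎

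### 3.3. The algorithm.

Let $\varepsilon=1/19200$, and let $T_1,\dots,T_N$ be subfamilies of $R$. A request is *heavy for* $T_1,\dots,T_N$ if it is $7$-covered by

$$\frac1{\varepsilon N}\sum_{j=1}^N z(T_j). \tag{6}$$

This definition applies to all requests, including those that no group of $R$ generates. A request of a group $g$ is *light* if it is not heavy for $T_1-g,\dots,T_N-g$.

A *dyadic interval* has the form $I=[i\rho,(i+1)\rho)$, where $i\ge0$ is an integer and $\rho$ is a power of two. If $\rho\le2|P|$ and $I$ contains the position of a vertex of $P$, then the *piece* $P|I$ is the strand of size $\rho$ formed by all vertices with positions in $I$.

Let $\mathsf{lp}_g$ be the minimum size of a fractional family that $2$-covers the light requests of $g$ and uses only pieces of strands of $z(T_j\cup\{g\})$, $1\le j\le N$. This is a linear program of polynomial size. Every strand that serves a request has a piece with all its vertices and between one and two times its size. Hence (5) gives

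$$\mathsf{lp}_g\le1632\,\mathsf{opt}_R. \tag{7}$$

Note that $\mathsf{lp}_g$ depends only on $g$ and $T_1-g,\dots,T_N-g$.

The algorithm ALG proceeds in four steps.

1. *Sampling Step:* Put each group of $R$ into $R_1$ or $R_2$, with probability $1/2$ each. For $1\le j\le N$, put each group of $R_1$ into $T_j$ with probability $1/16$. All choices are independent.
2. *Common Step:* Apply Lemma 5 to (6), obtaining a family $\mathcal A_0$ that $23$-covers all heavy requests.
3. *Private Step:* For each $g\in R_2$ independently, apply Lemma 5 to an optimal solution for $\mathsf{lp}_g$, obtaining a family $\mathcal A_g$ that $8$-covers the light requests of $g$.
4. *Building Step:* Return $H_{R_2}$ together with a 2-approximate network for $R$.

Call the sample *balanced* if each group of $R_1$ lies in at least $N/20$ of the sets $T_j$, and any two groups lie together in at most $N/160$ of them. The expected numbers are $N/16$ and $N/256$. On an input with $n$ groups, we choose $N=\Theta(\log(n+2))$ so large that a sample from up to $n+1$ groups is balanced with probability at least $1-1/(n+1)$. Chernoff's bound permits this.

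The total weight in (6) is polynomial in the input size and $r_{\max}$. So there are polynomially many heavy requests, and the running time is as claimed in Theorem 1.

### 3.4. The cost of the light requests.

Inequality (7) bounds each $\mathsf{lp}_g$ separately. The main lemma gives a bound of the same order for their sum.

LEMMA 6. *If the sample is balanced, then $\sum_{g\in R_1}\mathsf{lp}_g=O(\mathsf{opt}_R)$.*

*Proof.* In this proof, a request is a light request of a group of $R_1$. Equal requests of different groups are distinguished, and $g(a)$ denotes the group of $a$. Fix a total order $\prec$ on the requests in which radii are nondecreasing.

Take an optimal dual solution for each $\mathsf{lp}_g$. This gives prices $p_a\ge0$ with

$$Y:=\sum_a r_ap_a=\sum_{g\in R_1}\mathsf{lp}_g.$$

The prices satisfy the following constraint.

(D) If $g\in T_j$, then the requests of $g$ that are $2$-served by a piece of a strand of $z(T_j)$ have total price at most the size of that piece.

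We regard each strand $P$ of $z(T_j)$ as labeled by $j$, and write $z_P$ for its weight. Let $\mathcal Q(P)$ be the set of requests of groups in $T_j$ that $P$ $2$-serves. For $a\in\mathcal Q(P)$, choose a vertex of $P$ within distance $2\rho_a$ of $v_a$, its *anchor*. Let $I_P(a)$ be the dyadic interval of length $\rho_a$ that contains the position of the anchor.

Define the *density* of $a$ as $\delta_a=p_a/\rho_a$. Every request belongs to some $\mathcal Q(P)$, so (D), applied to $P|I_P(a)$, gives $\delta_a\le1$.

For $u,w\in\mathcal Q(P)$, say that $u$ is *above* $w$ on $P$ if $u\succ w$ and $I_P(u)\supseteq I_P(w)$. This relation is transitive. If the intervals of two requests meet, one of the requests is above the other. If $u$ is above $w$, then

$$d(v_u,v_w)\le2\rho_u+\rho_u+2\rho_w\le5\rho_u. \tag{8}$$

Call $u$ *foreign* to $w$ if $g(u)\ne g(w)$. We first show that requests with little foreign density above them can be paid for by the strand.

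PROPOSITION 1. *Let $W\subseteq\mathcal Q(P)$. Suppose that for every $w\in W$, the foreign requests of $W$ above $w$ have total density less than $1$. Then $\sum_{w\in W}p_w\le4\lambda$, where $\lambda$ is the measure of $\bigcup_{w\in W}I_P(w)$.*

*Proof.* Call $w\in W$ *shallow* if all requests of $W$ above it have total density less than 2, and *deep* otherwise. The shallow requests whose intervals contain a given point have total density less than 3, as one sees from the lowest of them. By integration, the shallow requests have total price at most $3\lambda$.

Let $w$ be deep. The requests of $g(w)$ in $W$ above $w$ have total density more than 1. They are also above every request below $w$. Therefore every request of $W$ below $w$ belongs to $g(w)$. The piece $P|I_P(w)$ $2$-serves $w$ and all these requests, so by (D) their total price is at most $\rho_w$. The deep requests that have no deep request above them have disjoint intervals. Hence the deep requests have total price at most $\lambda$. ∎

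For $w\in\mathcal Q(P)$, scan the foreign requests above $w$ on $P$ in increasing order. Let $b(P,w)$ be the one at which the accumulated density first reaches 1. Put $b(P,w)=\infty$ if this never happens.

A *draw for $w$* chooses $j$ uniformly among the indices with $g(w)\in T_j$. It then chooses a strand $P$ of $z(T_j)$ that $2$-serves $w$, with probability proportional to its weight. The sample is balanced and $z(T_j)$ covers $w$, so

$$\Pr[\text{the draw is }(j,P)]\le\frac{20}{N}\cdot\frac{z_P}{r_w}. \tag{9}$$

Balance also gives $\Pr[g\in T_j]\le1/8$ for every group $g\ne g(w)$. Let $q_w$ be the probability that $b(P,w)\ne\infty$.

For a fixed $P$, Proposition 1 applies to the set of requests $w$ with $b(P,w)=\infty$. Their intervals lie in $[0,2|P|]$, so their total price is at most $8|P|$. By (9) and (5),

$$Y_0:=\sum_w r_wp_w(1-q_w)\le\frac{160}{N}\sum_j|z(T_j)|=O(\mathsf{opt}_R). \tag{10}$$

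We now bound $Y$ in terms of $Y_0$. The idea is to use one draw to find a foreign request $u$ near $w$, and a second draw to find a strand that passes near $u$ although the group of $u$ was not sampled. Since $u$ is light, such strands are scarce.

Make two independent draws $(j,P)$ and $(j',P')$ for $w$, and put $b=b(P,w)$ and $b'=b(P',w)$. Let $\mathcal E$ be the event that neither is $\infty$ and $b'\preceq b$. By symmetry, $\Pr[\mathcal E]\ge q_w^2/2$.

If $b'\ne\infty$, let $U'$ be the set of foreign requests $u\preceq b'$ above $w$ on $P'$. Its total density is between 1 and 2. If $b'=\infty$, let $U'$ be empty. Define

$$X_w=\mathbf 1[\mathcal E]\sum_{u\in U'}\delta_u\,\mathbf 1[g(u)\notin T_j].$$

Since $j$ is independent of $U'$,

$$\mathbf E[X_w]\ge\Pr[\mathcal E]-\mathbf E\Big[\sum_{u\in U'}\delta_u\mathbf 1[g(u)\in T_j]\Big]\ge\frac{q_w^2}{2}-\frac14\ge\frac14-(1-q_w).$$

Consequently,

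$$\sum_w r_wp_w\,\mathbf E[X_w]\ge Y/4-Y_0. \tag{11}$$

For an upper bound, define for every strand $P$ and every request $u$

$$W(P,u)=\{w\in\mathcal Q(P):\ w\prec u\preceq b(P,w)\ne\infty,\ \ d(v_u,v_w)\le5\rho_u\}.$$

By (8), each $u$ that contributes to $X_w$ satisfies $w\in W(P,u)$. This condition does not involve the second draw. So (9) gives

$$\sum_w r_wp_w\,\mathbf E[X_w]\le\frac{20}{N}\sum_u\delta_u\sum_{j:\,g(u)\notin T_j}\ \sum_{P\text{ in }z(T_j)}z_P\sum_{w\in W(P,u)}p_w. \tag{12}$$

Suppose that $W(P,u)$ is nonempty. The anchors of its members are within distance $7\rho_u$ of $v_u$. Also $|P|\ge\rho_u$, since $P$ serves a request $b(P,w)\succeq u$. Thus $P$ $7$-serves $u$.

Because $P$ is straight, the positions of these anchors differ by at most $28\rho_u$. The intervals $I_P(w)$ with $w\in W(P,u)$ therefore lie in an interval of length $30\rho_u$. For each such $w$, all members of $W(P,u)$ strictly precede $b(P,w)$. So Proposition 1 applies, and the innermost sum in (12) is at most $120\rho_u$.

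If $g(u)\notin T_j$, then $T_j=T_j-g(u)$. Since $u$ is light, the strands that $7$-serve $u$ have total weight less than $\varepsilon Nr_u$ over all these $j$. The right side of (12) is therefore at most

$$\frac{20}{N}\sum_u\delta_u\cdot\varepsilon Nr_u\cdot120\rho_u=2400\,\varepsilon Y=Y/8.$$

With (11), this gives $Y\le8Y_0$, and (10) completes the proof. ∎

*Proof of Theorem 1.* The output is feasible because of the 2-approximate network added in the Building Step. Let $n=|R|\ge1$. Run the algorithm on $R$, using either the value of $N$ for $n$ groups or the value for $n-1$ groups. In both cases, the sample is unbalanced with probability at most $1/n$.

The value $\mathsf{lp}_g$ is independent of whether $g$ is put into $R_1$ or $R_2$. Using Lemma 6 for balanced samples and (7) for the others, we get

$$\mathbf E\Big[\sum_{g\in R_2}\mathsf{lp}_g\Big]=\mathbf E\Big[\sum_{g\in R_1}\mathsf{lp}_g\Big]=O(\mathsf{opt}_R).$$

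The family (6) has size $O(\mathsf{opt}_R)$ by (5). Lemma 5 now shows that $L=|\mathcal A_0|+\sum_{g\in R_2}|\mathcal A_g|$ has expectation $O(\mathsf{opt}_R)$.

A group $g\in R_2$ lies in no $T_j$, so each of its requests is heavy or light. Property 1 thus holds with $Q=R_2$, and Lemma 2 proves the approximation guarantee.

For strictness, use the value of $N$ for $n-1$ groups. Condition on $g\in R_2$, an event of probability $1/2$. Then $g$ plays no part in the construction of $\mathcal A_0$ or of any other private family. Hence $H_{R_2-g}$ has the distribution of the network $H_{R_2}$ in a run of ALG on $R-g$. By Lemma 2,

$$\sum_{g\in R}\mathbf E[\mathsf{aug}(\mathrm{ALG}(R-g),g)]\le2\,\mathbf E\Big[\sum_{g\in R_2}\mathsf{aug}(H_{R_2-g},g)\Big]=O(\mathsf{opt}_R).$$

This is (1) for an absolute constant $\beta$. The cost shares are $\xi_g=\mathbf E[\mathsf{aug}(\mathrm{ALG}(R-g),g)]/\beta$. ∎

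## 4. Rent-or-buy, stochastic, and online networks.

The following arguments are those of [12, 13], with a variant for a single sample in the spirit of [6, 8]. We include them because our strictness holds in expectation. All augmentations are computed by Jain's algorithm, at a loss of a factor 2.

*Proof of Corollary 1.* In (i) and (ii), let $H^*$ be the network bought by an optimal solution, and let $\mathrm{OPT}$ be the optimal value.

(i) Put each group into $S$ independently with probability $\pi_g=\min\{1,w_g/M\}$, and buy $\mathrm{ALG}(S)$. We have

$$M\,\mathbf E[\mathsf{opt}_S]\le M\,c(H^*)+M\sum_g\pi_g\,\mathsf{aug}(H^*,g)\le\mathrm{OPT},$$

so buying costs at most $\alpha\,\mathrm{OPT}$ in expectation. A group rents only if it is outside $S$, in which case $w_g=M\pi_g$. The family $S-g$ is independent of the event $g\in S$. The expected optimal rent is therefore at most

$$M\sum_g\pi_g\,\mathbf E[\mathsf{aug}(\mathrm{ALG}(S-g),g)]=M\,\mathbf E\Big[\sum_{g\in S}\mathsf{aug}(\mathrm{ALG}(S-g),g)\Big]\le\beta\,\mathrm{OPT}.$$

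(ii) Run ALG on $n=\lfloor\sigma\rfloor$ sampled groups. Put $A=\mathbf E[\mathsf{aug}(H^*,g)]$. The expected optimum for $m$ samples is at most $c(H^*)+mA$, so the first stage costs at most $\alpha\,\mathrm{OPT}$ in expectation. The samples and the realized group are exchangeable. By (1), the expected optimal second-stage cost is at most

$$\frac{\sigma\beta}{n+1}\big(c(H^*)+(n+1)A\big)\le\beta\,\mathrm{OPT}.$$

(iii) Let $g'_i$ be the sample for $g_i$. For an index set $I$, write $g'_I=\{g'_i:i\in I\}$. Choose $I$ uniformly at random, and buy the outputs of ALG on $g'_I$ and on the remaining samples. Augment whenever a group arrives. By independence, and since $g_i$ and $g_i'$ have the same distribution,

$$\mathbf E\Big[\sum_{i\notin I}\mathsf{aug}(\mathrm{ALG}(g'_I),g_i)\Big]=\mathbf E\Big[\sum_{i\in I}\mathsf{aug}(\mathrm{ALG}(g'_{I-i}),g'_i)\Big].$$

By (1), this is at most $\beta$ times the expected offline optimum. The groups with $i\in I$ are handled symmetrically by the second network. Earlier purchases can only lower augmentation costs, so the ratio is at most $2\alpha+4\beta$ for every arrival order. ∎

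## 5. A lower bound for separate requirement classes.

We close with an example showing that different requirements must share edges. It uses the diamond graphs of [15]. The graph $D_0$ is one edge of cost 1, whose ends are its *poles*. The graph $D_i$ consists of two parallel branches between its poles, each made of two copies of $D_{i-1}$ in series. It has $4^i$ edges, and its poles are at distance $2^i$ and are joined by $2^i$ edge-disjoint paths.

In $D_h$, for each $0\le i\le h$ and each copy of $D_i$ in the construction, create a demand with requirement $2^i$ between the poles of that copy. One copy of every edge satisfies all demands, at cost $4^h$.

The demands with requirement $2^i$ have at least $4^{h-i}/2$ distinct terminals, at pairwise distance at least $2^i$. The balls of radius $2^{i-1}$ around these terminals have disjoint interiors, and $2^i$ edge-disjoint paths must lead from the center of each ball to its boundary. This class alone therefore costs at least $4^h/4$. An algorithm that buys a separate network for each class pays at least $(1+\log_2r_{\max})/4$ times the optimum, however well it solves each class.
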